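# On the Gap Between the Two Convergence Rates of LMS Filters with Independent Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nascimento and Sayed showed that sample learning curves of the LMS filter can decay faster than mean-square theory predicts. We determine the size of this effect for noiseless filters with iid Gaussian regressors, for any length $M$ and any positive definite covariance. Suppose that the step size $\mu$ keeps a fixed margin from mean-square instability, and that $\mu\lambda_{\max}$ is below a constant depending on that margin. The relative excess of the almost-sure rate over the mean-square rate is then given by an explicit formula, up to factors that depend only on the margin. It lies between constant multiples of $\mu\lambda_{\min}$ and $\sqrt M\mu\lambda_{\min}$, and is therefore $O(M^{-1/2})$. White inputs attain the lower order. The upper order is attained by a spectrum with one critically placed weak mode, for which we find the exact limit. Without the restriction on $\mu\lambda_{\max}$, the ratio of the rates is still bounded in terms of the margin, but the $O(M^{-1/2})$ bound fails.**

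***Index Terms*—Adaptive filter, almost-sure convergence, learning curve, Lyapunov exponent, mean-square convergence, rate of convergence.**

## I. Introduction

A noiseless LMS filter has two rates of convergence. The mean-square (MS) rate governs the expected squared error. The almost-sure (a.s.) rate governs the late part of a single experiment, and also of the average of any fixed number of experiments. Nascimento and Sayed [1] used the difference between them to explain why simulations can outperform theory.

For one tap, both rates are one-dimensional integrals. For several taps, the MS rate is an eigenvalue, but the a.s. rate is a Lyapunov exponent of noncommuting random matrices. This paper asks how far apart the two can be, and which input spectra separate them most.

### A. Background and Objectives

For iid Gaussian regressors the MS theory is classical [2]; see [3] for a recent account. For a fixed input law, the two rates agree to first order as $\mu\to0$ [1], [4]. That statement gives no uniformity in the filter length or the eigenvalue spread.

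The a.s. analysis of the vector case in [1] has two parts. One treats regressors confined to the coordinate axes, where the updates commute and the gap stays large for long filters. The other treats general regressors through a determinant, which gives the average of the Lyapunov exponents rather than the largest one.

Later work gives an exact formula for the largest exponent when the input is rotationally invariant [5], [6], and shows that its sign governs the stability of stochastic gradient descent [7]. For the randomized Kaczmarz method, [8] approximates the a.s. rate by a nonrigorous replica argument. We know of no earlier estimate of the gap that is sharp uniformly over covariance matrices.

For noiseless filters with iid Gaussian regressors and a fixed MS stability margin, we prove the following.

1) The a.s. rate is at most a constant multiple of the MS rate, whatever the length and the covariance (Theorem 1).
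2) If also $\mu\lambda_{\max}$ is below a constant depending on the margin, an explicit formula gives the gap up to constant factors. In particular,
$$\alpha_{\rm ms}^2\lesssim\alpha_{\rm as}-\alpha_{\rm ms}\lesssim\alpha_{\rm ms}^{3/2},$$
where $\alpha_{\rm ms}$ and $\alpha_{\rm as}$ are the two rates (Theorem 2 and Corollary 1).
3) Both exponents are attained. The exponent $3/2$ arises from one critically placed eigenvalue, and we compute the limiting constant in that case (Theorem 3).
4) The restriction on $\mu\lambda_{\max}$ cannot be dropped (Theorem 4).

The proofs use perturbed test functions [9] and an elementary form of the Donsker–Varadhan entropy inequality. The critical point in Theorem 3 is of the kind found for the deterministic high-dimensional learning curve in [10]. Our concern is the random fluctuation at that point.

## II. Model and Motivation

### A. The Two Rates

The weight-error vector of the noiseless filter obeys
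$$w_n=(I-\mu x_nx_n^T)w_{n-1},$$
where $w_0\ne0$ is deterministic and the $x_n\in\mathbb R^M$ are iid $N(0,R)$ with $R>0$. Define
$$\alpha_{\rm ms}=-\lim_{n}\frac1n\ln E\|w_n\|^2,\qquad \alpha_{\rm as}=-\lim_n\frac1n\ln\|w_n\|^2,\qquad \Delta=\frac{\alpha_{\rm as}}{\alpha_{\rm ms}}-1 .$$

We use three published facts. The first two concern a nonzero polynomial $f$ of degree at most four in any number of Gaussian variables.

- **(F1)** For $1\le j<\infty$, the norms $\|f\|_{L^j}$ and $\|f\|_{L^2}$ agree up to factors depending only on $j$ [11].
- **(F2)** $\Pr(|f|\le t\|f\|_{L^2})\le Ct^{1/4}$, with $C$ absolute [12].
- **(F3)** Consider iid invertible matrices $B_n$ with $E(\ln^+\|B_1\|+\ln^+\|B_1^{-1}\|)<\infty$. If no proper nonzero subspace is a.s. invariant, then every fixed nonzero vector grows a.s. at the largest Lyapunov exponent [13].

The LMS matrices satisfy the moment condition in (F3) by (F2). They preserve no proper subspace, because the increment $-\mu(x^Tw)x$ a.s. lies outside any given one. Thus $\alpha_{\rm as}$ is deterministic and independent of $w_0$. The convergence also holds in $L^1$, since the increments of $\ln\|w_n\|$ are dominated by iid integrable variables.

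From now on we diagonalize $R$ and absorb $\sqrt\mu$ into the regressor. One step then reads
$$w'=w-\xi x,\qquad \xi=x^Tw,$$
where the entries $x_i$ are independent with variances $a_i=\mu\lambda_i$. Put $r=\min_ia_i$ and $a_{\max}=\max_i a_i$.

### B. Mean-Square Analysis

Gaussian fourth moments give
$$E[(w_i')^2\mid w]=d_iw_i^2+a_i\sum_ja_jw_j^2,\qquad d_i=1-2a_i(1-a_i).$$
The matrix of this recursion is $A=\operatorname{diag}(d_i)+aa^T$. Let $\rho$ be its Perron eigenvalue, and let $p$ be the Perron vector normalized by $a^Tp=1$. Then $\rho>\max_id_i$ and
$$p_i=\frac{a_i}{\rho-d_i},\qquad \sum_i\frac{a_i^2}{\rho-d_i}=1. \tag{1}$$
Since $A$ is symmetric, the weighted error $V(w)=\sum_ip_iw_i^2$ satisfies $E[V(w')\mid w]=\rho V(w)$. Hence $\alpha_{\rm ms}=-\ln\rho$. We write
$$S_j=\sum_ip_i^{\,j},\qquad k_i=\frac{a_i}{p_i}=\rho-d_i,\qquad \pi_i=a_ip_i .$$
Note that $\pi$ is a probability vector.

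Our standing assumption is the MS stability condition of [2], with a margin $\delta\in(0,1)$:
$$a_{\max}<1,\qquad m\triangleq1-\sum_i\frac{a_i}{2(1-a_i)}\ge\delta. \tag{2}$$
It implies $a_i<2/3$ and $\sum_ia_i<2$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\delta$.

Let $u_i=1/(1-a_i)\in(1,3)$. Direct multiplication, followed by pairing with $p$, gives
$$Au=u-2ma,\qquad (1-\rho)u^Tp=2m. \tag{3}$$
Thus $\rho<1$. We also have $\rho>d_i\ge\max(1/2,\,1-2a_i)$ and $rS_1\le a^Tp=1$. Together with (1) and (3), these yield
$$\rho\ge\frac12,\qquad p_i\ge\frac{u_i}2\ge\frac12,\qquad \frac{2\delta r}3\le1-\rho\le2r,\qquad \frac\delta{3r}\le S_1\le\frac1r. \tag{4}$$
In particular, $\alpha_{\rm ms}\asymp r$. Finally, the identity $k_i=2a_i(1-a_i)-(1-\rho)$ gives $k_i\le\min(2a_i,1/2)$ and
$$a_i(2p_i-1)\ge(1-\rho)p_i,\qquad a_i\le\tfrac32k_i+3r. \tag{5}$$
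The second inequality shows that
$$a_i>6r\quad\Longrightarrow\quad p_i<3. \tag{6}$$

### C. An Example

Consider a non-Gaussian input from the axis model of [1]. The original regressor is uniform on the $2M$ vectors of length $\sqrt M$ along the coordinate axes, and $\mu=\eta/M$ with $0<\eta<1$. Then $R=I$ and
$$\alpha_{\rm ms}=-\ln\Big(1-\frac{\eta(2-\eta)}M\Big),\qquad \alpha_{\rm as}=-\frac2M\ln(1-\eta).$$
At $\eta=1/2$, the ratio of the rates tends to about $1.85$ as $M\to\infty$.

White Gaussian regressors have the same covariance and nearly the same length, so their determinant behaves in the same way for large $M$. One might therefore expect a similar gap. We will see that their ratio tends to one instead.

## III. Theoretical Analysis for a General Covariance

### A. Behavior of a Sample Curve

Let $q_i=p_iw_i^2/V(w)$ be the share of mode $i$ in the weighted error, so that $q$ is a probability vector. For one step from $w$, define
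$$Y_i=\frac{p_i(w_i')^2}{\rho V(w)},\qquad X=\sum_iY_i,\qquad q'=\frac YX,\qquad \sigma^2=\operatorname{var}X .$$
Expectations of one-step quantities are conditional on $w$. We have $X>0$ a.s. and $EX=1$.

Fix a horizon $n$, and write $\langle f\rangle=\sum_{j=0}^{n-1}Ef(w_j)$. The logarithmic distance between the mean curve and a sample curve is
$$D_n\triangleq\ln EV(w_n)-E\ln V(w_n)=\langle-E\ln X\rangle,\qquad \frac{D_n}n\to\alpha_{\rm as}-\alpha_{\rm ms}. \tag{7}$$

Three functions of $q$ will control it:
$$\varepsilon=\sum_ik_iq_i,\qquad s=r\varepsilon\sum_ip_iq_i,\qquad v=\varepsilon\sum_i\pi_iq_i .$$
By (4), $k_i\le4\pi_i$, and clearly $rp_i\le\pi_i$. Applying (5) twice gives $\pi_i\le\frac32a_i+3rp_i\le3k_i+12rp_i$. Hence, with absolute constants,
$$v\asymp\varepsilon^2+s,\qquad v\le\varepsilon\le\tfrac12,\qquad r\varepsilon\le2s. \tag{8}$$

In these variables the MS recursion becomes $EY=Tq$, where
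$$(Tq)_i=q_i+\frac{\pi_i\varepsilon-k_iq_i}{\rho}. \tag{9}$$
Equivalently, $T=\rho^{-1}PAP^{-1}$ with $P=\operatorname{diag}(p_i)$. The matrix $T$ describes a Markov chain: from state $i$, with probability $k_i/\rho$, a new state is drawn from $\pi$. Its stationary law is $q_i^*=p_i^2/S_2$. At $q^*$, the function $\varepsilon$ equals $1/S_2$, and $s$ equals
$$G\triangleq r\,\frac{S_3}{S_2^2}.$$
We will show that $D_n$ grows like $nG$, even when $q$ does not concentrate near $q^*$.

### B. Variance Analysis

The following estimates are proved in Appendix A.

*Lemma 1—One-Step Estimates:* Under (2), the following hold with absolute constants.

a) $\sigma^2\lesssim v$. Moreover,
$$\sigma^2\gtrsim(1-\rho)^2\varepsilon\sum_i\frac{p_iq_i}{a_i}\qquad\text{and}\qquad\sigma^2\gtrsim\varepsilon^2\sum_i\pi_i^2 .$$

b) $-E\ln X\asymp\sigma^2$. Consequently $D_n\asymp\langle\sigma^2\rangle$.

c) If $\psi(q)=q^TBq$ and $|B_{ij}|\le b$ for all $i,j$, then
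$$|E[X\psi(q')]-\psi(Tq)|\lesssim bv .$$

Equation (9) and part c) describe expectations weighted by $X$, whereas (7) refers to the actual law of the filter. To pass between them, define
$$\mathcal D\phi=E[X\phi(q')]-\phi(q).$$
For linear $\phi$, this equals $\phi(Tq)-\phi(q)$. The inequalities $e^t\ge1+t$ and $X\ln X\le X(X-1)$ give
$$Ee^{\phi(q')-\phi(q)}=E\big[Xe^{\phi(q')-\phi(q)-\ln X}\big]\ge1+\mathcal D\phi-\sigma^2 .$$
Multiply by $e^{\phi(q)}$, take expectations along the trajectory, and sum over time. If $|\phi|\le K$, telescoping gives $\langle e^\phi(\mathcal D\phi-\sigma^2)\rangle\le e^K$. This proves the next statement.

*Lemma 2—Transfer to the Actual Law:* Suppose that $|\phi|\le K$ and $\mathcal D\phi-\sigma^2\ge f-h$, where $f$ and $h$ are bounded and nonnegative. Then
$$\langle f\rangle\le e^{2K}(1+\langle h\rangle).\qquad\square$$

### C. A First Bound

Take $\phi_1(q)=\sum_iu_iq_i/p_i$, which lies in $(0,2]$ by (4). By (3) and (4),
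$$\mathcal D\phi_1=\frac{(1-\rho)\phi_1-2m\varepsilon}\rho\le8r-2\delta\varepsilon .$$
Since $\sigma^2\lesssim\varepsilon$, a large constant $K$ gives $\mathcal D(-K\phi_1)-\sigma^2\ge\varepsilon-8Kr$. Lemma 2 yields $\langle\varepsilon\rangle\lesssim1+nr$, and so $0\le D_n\lesssim1+nr$. Dividing by $n$ and using $\alpha_{\rm ms}\asymp r$, we obtain our first conclusion.

*Theorem 1—Dimension-Free Comparison:* For the noiseless filter with iid Gaussian regressors, condition (2) implies
$$\alpha_{\rm ms}\le\alpha_{\rm as}\le C(\delta)\,\alpha_{\rm ms}.\qquad\square$$

### D. Three Test Functions

*1) Fast Modes:* We first show that the term $\varepsilon^2$ in (8) is dominated, on average, by $s$. Let
$$f_t(q)=\rho^t\varepsilon(T^tq)=a^TA^tP^{-1}q,\qquad \psi_1(q)=\sum_{t\ge0}f_t(q)^2 .$$
Each $f_t$ is linear, with $0\le f_t\le2a_{\max}$ on probability vectors. Telescoping $u^TA^tP^{-1}q$ by means of (3) gives $\sum_tf_t\le\phi_1/(2m)\le1/\delta$. Applying these bounds to the coordinate vectors shows that the coefficients of the quadratic form $\psi_1$ lie in $[0,2a_{\max}/\delta]$.

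Expanding $A=\operatorname{diag}(d_i)+aa^T$ gives the renewal equation
$$f_t=\sum_ik_id_i^{\,t}q_i+\sum_{j<t}\Big(\sum_ia_i^2d_i^{\,t-1-j}\Big)f_j .$$
The first term is at most $\varepsilon$, and the kernel has total mass $\sum_ia_i^2/(1-d_i)=1-m$. Hence $\sup_tf_t\le\varepsilon/\delta$, and $\psi_1\le\varepsilon/\delta^2$.

Since $\psi_1(Tq)=\rho^{-2}(\psi_1(q)-\varepsilon^2)$, Lemma 1c), (4) and (8) give
$$\mathcal D\psi_1\le-\varepsilon^2+Cs+Ca_{\max}(\varepsilon^2+s).$$
For the rest of this section, assume that
$$a_{\max}=\mu\lambda_{\max}\le c_0(\delta), \tag{10}$$
where $c_0(\delta)$ is chosen so that $Ca_{\max}\le1/2$ in the preceding inequality. Because $\sigma^2\lesssim\varepsilon^2+s$, a large constant multiple $\phi_0$ of $-\psi_1$ satisfies
$$|\phi_0|\lesssim1,\qquad \mathcal D\phi_0-\sigma^2\ge\varepsilon^2-C_1s. \tag{11}$$
By Lemma 2,
$$\langle\varepsilon^2\rangle\le C_2(1+\langle s\rangle). \tag{12}$$

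*2) Slow Modes:* Put
$$\kappa=\min_ik_i,\qquad p_{\max}=\max_ip_i,\qquad \beta=p_{\max}^2/S_2\le1 .$$
Then
$$r/p_{\max}\le\kappa\le6r/p_{\max}. \tag{13}$$
The lower bound is immediate. The upper bound follows from (6) if $p_{\max}\ge3$, and from $\kappa\le2r$ otherwise.

The linear function $\chi(q)=\kappa\sum_iq_i/k_i$ takes values in $(0,1]$. Since $\sum_i\pi_i/k_i=S_2$, equation (9) gives
$$\mathcal D\chi=\chi(Tq)-\chi(q)=\frac\kappa\rho(S_2\varepsilon-1). \tag{14}$$

*3) The Poisson Equation for $s$:* Let $\ell(q)=r\sum_ip_iq_i$, so that $s=\varepsilon\ell$. Let $\ell^*=\ell(q^*)=GS_2$, and define
$$\psi_2(q)=\sum_{t\ge0}\varepsilon(T^tq)\big(\ell(T^tq)-\ell^*\big)-\frac{\rho G}\kappa\chi(q).$$
Every column of $T$ dominates $\kappa\pi$. Thus $T$ contracts total variation by the factor $1-\kappa$, and
$$|\ell(T^tq)-\ell^*|\le rp_{\max}(1-\kappa)^t .$$
Telescoping (14) gives $\sum_{t<j}\varepsilon(T^tq)\le(j+1/\kappa)/S_2$. Averaging over $j\ge1$ with weights $\kappa(1-\kappa)^{j-1}$, we get
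$$\sum_{t\ge0}(1-\kappa)^t\varepsilon(T^tq)\le\frac2{\kappa S_2}.$$

Using $\sum_iq_i=1$, regard $\ell-\ell^*$ as a linear form and $\chi$ as a quadratic form. By the last two bounds, applied to coordinate vectors, the series in $\psi_2$ is a quadratic form whose coefficients have absolute value at most $2rp_{\max}/(\kappa S_2)\le2\beta$. The coefficients of the remaining term have absolute value at most $G/\kappa\le\beta$.

By (14),
$$\psi_2(q)-\psi_2(Tq)=\varepsilon(\ell-\ell^*)+G(S_2\varepsilon-1)=s-G .$$
Lemma 1c) now gives
$$|\psi_2|\le3,\qquad |\mathcal D\psi_2+s-G|\le C_3\beta(\varepsilon^2+s). \tag{15}$$

### E. The Size of the Gap

*1) Upper Bound:* Set $K=C_1+2$ and $\beta_0=1/(KC_3)$. If $\beta\le\beta_0$, then (11) and (15) give
$$\mathcal D(\phi_0-K\psi_2)-\sigma^2\ge s-KG .$$

If $\beta>\beta_0$, the error in (15) cannot be absorbed, and we use $\chi$ instead. By (13), $\kappa S_2\varepsilon\ge rp_{\max}\varepsilon\ge s$. So (11) and (14) give
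$$\mathcal D(\phi_0+K\chi)-\sigma^2\ge s-2K\kappa .$$
In this case
$$G\ge rp_{\max}^3/S_2^2=\beta^2r/p_{\max}\ge\beta_0^2\kappa/6 .$$

In both cases, Lemma 2 yields $\langle s\rangle\lesssim1+nG$. By Lemma 1, (8) and (12), it follows that $D_n\lesssim1+nG$.

*2) Lower Bound:* Since $\beta\le1$, inequality (15) gives $\mathcal D\psi_2-\sigma^2\ge G-C(\varepsilon^2+s)$. By Lemma 2 and (12),
$$nG\lesssim1+\langle s\rangle .$$

It remains to compare $s$ with the true variance $\sigma^2$. Split the sum defining $s$ according to whether $a_i\le Hr$, where $H\ge6$. By Lemma 1a) and (4), the modes with $a_i\le Hr$ contribute at most $CH\sigma^2$. For the other modes, (6) gives $rp_i\le3a_i/H\le9k_i/H$. Hence
$$s\le CH\sigma^2+\frac9H\varepsilon^2 .$$
Choose $H=\max(6,18C_2)$. Then (12) lets us absorb the last term, and $\langle s\rangle\lesssim1+\langle\sigma^2\rangle$. Thus $nG\lesssim1+D_n$.

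Combining the two bounds with (7) and $\alpha_{\rm ms}\asymp r$ proves the main result.

*Theorem 2—The Gap Between the Rates:* Consider the noiseless filter with iid Gaussian regressors, and assume (2) and (10). Then, for every $w_0\ne0$ and every $n$,
$$c\,nG-C\le\ln EV(w_n)-E\ln V(w_n)\le C(1+nG).$$
Consequently, with $p$ given by (1),
$$\boxed{\;c\,\frac{\sum_ip_i^3}{\big(\sum_ip_i^2\big)^2}\ \le\ \frac{\alpha_{\rm as}}{\alpha_{\rm ms}}-1\ \le\ C\,\frac{\sum_ip_i^3}{\big(\sum_ip_i^2\big)^2}\;}$$
The constants depend only on $\delta$. $\square$

### F. Comparisons

The Cauchy–Schwarz inequality gives $S_2^2\le S_1S_3$ and $S_1^2\le MS_2$. Also $S_3\le S_2^{3/2}$. Therefore
$$\frac1{S_1}\le\frac{S_3}{S_2^2}\le\frac{\sqrt M}{S_1}.$$
Using (4) and $Mr<2$, we obtain bounds that do not involve $p$.

*Corollary 1—Universal Bounds:* Under the assumptions of Theorem 2,
$$\mu\lambda_{\min}\lesssim\Delta\lesssim\sqrt M\,\mu\lambda_{\min}\le\frac2{\sqrt M},\qquad \alpha_{\rm ms}^2\lesssim\alpha_{\rm as}-\alpha_{\rm ms}\lesssim\alpha_{\rm ms}^{3/2}.\qquad\square$$

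The assumptions allow fast adaptation. If $\mu\operatorname{Tr}R\le\eta$ for a fixed $\eta<2$, both hold as soon as $\lambda_{\max}/\operatorname{Tr}R$ is small enough in terms of $\eta$. No condition is placed on $\lambda_{\min}$.

For white inputs, $p_i=1/(Mr)$ and $S_3/S_2^2=r$. Thus white inputs attain the lower bounds, and $\Delta\asymp\eta/M$ when $\mu\operatorname{Tr}R=\eta$. The axis model of Section II-C has the same covariance and a gap of order one.

Theorem 2 also says when the second rate becomes visible. The ratio $V(w_n)/EV(w_n)$ has mean one, so its logarithm has expected absolute value at most $D_n+2$. This stays bounded for $n\le1/G$. By time $1/G$, the mean curve has fallen by $\alpha_{\rm ms}/G\asymp1/\Delta\gtrsim\sqrt M$ natural-logarithm units.

## IV. Two Extremal Spectra

### A. One Weak Mode

Let $\mu=\eta/M$ with $0<\eta<2$. A large white block of unit variance has MS rate close to $2\mu(1-\eta/2)$. A single mode of variance $\lambda$, taken alone, has MS rate close to $2\mu\lambda$. The two compete when $\lambda$ is near $1-\eta/2$. The following result, proved in Appendix B, shows that this competition attains the upper bounds in Corollary 1.

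*Theorem 3—The Critical Spectrum:* Fix $\eta\in(0,2)$ and $h\in\mathbb R$. Consider the noiseless filter with iid Gaussian regressors and
$$\mu=\frac\eta M,\qquad R=\operatorname{diag}(\lambda,1,\dots,1),\qquad \lambda=\Big(1-\frac\eta2\Big)\Big(1+\frac{h\eta}{\sqrt M}\Big).$$
Then
$$\lim_{M\to\infty}\sqrt M\,\Delta=\frac\eta2F(h),\qquad F(h)=\sqrt{1+h^2}-h-\frac{\int_{\mathbb R}z^2e^{-hz^2-z^4/4}\,dz}{\int_{\mathbb R}e^{-hz^2-z^4/4}\,dz}.$$
In particular, $F(0)=1-2\Gamma(3/4)/\Gamma(1/4)=0.324\ldots$. $\square$

For example, take $\mu=1/M$ and halve one eigenvalue of a white input. The MS rate is unchanged to leading order. The relative gap, however, rises from order $1/M$ to $(0.162\ldots+o(1))/\sqrt M$.

### B. One Strong Mode

We now show that (10) cannot be removed. In this subsection, constants may depend on all fixed parameters, but not on $M$.

Fix $\nu>2$ and let $g$ be standard Gaussian. At $b=2/3$ we have $E(1-bg^2)^2=1$, and so $E|1-bg^2|^\nu>1$. By continuity, we can fix $b<2/3$ with
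$$\Lambda\triangleq E|1-bg^2|^\nu>1 .$$
Choose $\eta>0$ with $b/(1-b)+\eta<2$. Take $a_1=b$ and $a_2=\dots=a_M=\eta/(M-1)$. For large $M$, condition (2) holds with a fixed margin, and $r=\eta/(M-1)$. By symmetry and $a^Tp=1$, we have $p_{\max}\le\max(1/b,1/\eta)$.

Normalize $\|w\|=1$, and let $y$ and $y'$ be the first coordinates of $w$ and $w'/\|w'\|$. Then
$$w_1'=(1-x_1^2)y-x_1\xi_\perp,\qquad \|w'\|^2=1-J,\qquad J=\xi^2(2-\|x\|^2),$$
where $\xi_\perp\sim N(0,r(1-y^2))$ is independent of $x_1$. The symmetry of $\xi_\perp$ and the inequality $|t+t'|^\nu+|t-t'|^\nu\ge2|t|^\nu+2|t'|^\nu$ give
$$E|w_1'|^\nu\ge\Lambda|y|^\nu+cr^{\nu/2}\qquad(|y|\le1/2).$$
By convexity, $(1-J)^{-\nu/2}\ge1+\nu J/2$. Also $\|J\|_{L^2}\lesssim y^2+r$ and $\|w_1'\|_{L^{2\nu}}\lesssim(y^2+r)^{1/2}$. Hence, for $|y|\le1/2$,
$$E|y'|^\nu-|y|^\nu\ge(\Lambda-1)|y|^\nu+cr^{\nu/2}-C(y^2+r)^{1+\nu/2}.$$

There is therefore a fixed $y_0>0$ such that, for large $M$, the left side is at least $c'r^{\nu/2}$ whenever $|y|\le y_0$. When $|y|>y_0$, the left side is at least $-1$. In that case $\varepsilon\ge by_0^2/p_{\max}$ and $\pi_1\ge b/2$, so Lemma 1a) bounds $\sigma^2$ below by a constant. Thus, for every $w$,
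$$E|y'|^\nu-|y|^\nu\ge c'r^{\nu/2}-C\sigma^2 .$$
Summing over time gives $nr^{\nu/2}\lesssim1+D_n$, and hence $\Delta\gtrsim r^{\nu/2-1}$. Since $\nu>2$ was arbitrary, we have the following result.

*Theorem 4—Effect of a Dominant Eigenvalue:* For every $\vartheta>0$ there are $\delta,c>0$ with the following property. For all large $M$, some $M$-tap noiseless filter with iid Gaussian regressors satisfies (2) and has $\Delta\ge cM^{-\vartheta}$. $\square$

## V. Concluding Remarks

Under (2) and (10), the Perron vector of the classical MS recursion determines the order of the gap between the two rates of a Gaussian LMS filter. The gap is always positive, in agreement with [1]. Its relative size is at most of order $M^{-1/2}$, and one critically placed eigenvalue attains this order. The large gap of the axis model therefore does not carry over to long Gaussian filters in this range of step sizes.

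The constants in Theorems 1 and 2, including $c_0(\delta)$, have not been optimized. The proofs use both Gaussianity and independence over time, and they make no claim about tapped delay lines.

## Appendix A

This appendix proves Lemma 1. By homogeneity, assume $V(w)=1$, so that $\xi\sim N(0,\varepsilon)$. Let $Q=\sum_ip_ix_i^2$. Then $EQ=1$ and $\operatorname{var}Q=2\sum_i\pi_i^2\le2$. All constants here are absolute.

*Part a):* With $\zeta=\sum_i(2p_i-1)w_ix_i$, we have
$$\rho X=1-\xi\zeta+\xi^2(Q-1). \tag{16}$$
The variance of $\xi\zeta$ is $\varepsilon E\zeta^2+(E\xi\zeta)^2$, which lies between $\varepsilon E\zeta^2$ and $2\varepsilon E\zeta^2$. By (5),
$$(1-\rho)^2\sum_i\frac{p_iq_i}{a_i}\le E\zeta^2=\sum_ia_i(2p_i-1)^2w_i^2\le4\sum_i\pi_iq_i .$$
By (F1), $E[\xi^4(Q-1)^2]\lesssim\varepsilon^2\operatorname{var}Q$. Hence $\sigma^2\lesssim v+\varepsilon^2\lesssim v$.

For the lower bounds, choose independent standard Gaussian coordinates $g_1,\dots,g_M$ with $\xi=\sqrt\varepsilon\,g_1$. In multi-index notation, write $Q=\sum_{|\gamma|=2}c_\gamma g^\gamma$, so that $\operatorname{var}Q=\sum_\gamma c_\gamma^2\gamma!$. The degree-four Hermite component of (16) is $\varepsilon\sum_\gamma c_\gamma H_{\gamma+(2,0,\dots,0)}$. Its squared norm is
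$$\varepsilon^2\sum_\gamma c_\gamma^2\,(\gamma+(2,0,\dots,0))!\ \ge\ 2\varepsilon^2\operatorname{var}Q .$$
By orthogonality, $\sigma^2\gtrsim\varepsilon^2\operatorname{var}Q$, which is the second lower bound. It also shows that the last term of (16) has $L^2$ norm $O(\sigma)$. The triangle inequality then gives $\operatorname{var}(\xi\zeta)\lesssim\sigma^2$, and the first lower bound follows.

*Part b):* Since $EX=1$, we have $-E\ln X=E[X-1-\ln X]$. On $\{X\ge1/2\}$, the integrand is at most $2(X-1)^2$. On the complement, it is at most $\ln^-X$.

By (F2) and $\|X\|_{L^2}\ge1$, we have $E(\ln^-X)^2\lesssim1$. By (F1), $\Pr(X<1/2)\le16E(X-1)^4\lesssim\sigma^4$. The Cauchy–Schwarz inequality now gives the upper bound.

For the lower bound, use $t-1-\ln t\ge(t-1)^2/(2+2t)$, Cauchy–Schwarz and (F1):
$$-E\ln X\ge\tfrac14(E|X-1|)^2\gtrsim\sigma^2 .$$

*Part c):* Write $\rho Y_i=q_i-2U_i+W_i$, where $U_i=p_iw_ix_i\xi$ and $W_i=p_ix_i^2\xi^2$. Gaussian integration by parts gives
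$$EU_i=a_iq_i,\qquad EW_j\le3\pi_j\varepsilon,$$
$$\operatorname{cov}(U_i,U_j)=\mathbf 1_{i=j}\,\varepsilon\pi_iq_i+a_iq_i\,a_jq_j,$$
$$E[U_iW_j]=3a_iq_i\,EW_j+6\cdot\mathbf 1_{i=j}\,a_iq_i\pi_i\varepsilon .$$
Since $a_i^2=k_i\pi_i$, Cauchy–Schwarz gives $(\sum_ia_iq_i)^2\le v$. Since $a_i\le2\pi_i$, we have $\varepsilon\sum_ia_iq_i\le2v$. Finally, $W_i\ge0$ implies
$$\sum_{i,j}|\operatorname{cov}(W_i,W_j)|\le2E[\xi^4Q^2]\lesssim\varepsilon^2 .$$
Together these give
$$\sum_{i,j}|\operatorname{cov}(Y_i,Y_j)|\lesssim v. \tag{17}$$
Let $|\cdot|_1$ denote the $\ell^1$ norm. From $\sum_i|U_i|\le|\xi|\sqrt Q$ and $\sum_iW_i=\xi^2Q$, we also get
$$E|Y-EY|_1^4\lesssim\varepsilon^2. \tag{18}$$

Put $\bar y=Tq$ and
$$Z=X(q'-\bar y)=(I-\bar y\mathbf 1^T)(Y-EY).$$
The matrix $I-\bar y\mathbf 1^T$ has $\ell^1$ operator norm at most $2$, so (17) and (18) also hold for $Z$. Moreover, $EZ=0$ and $|Z|_1\le2X$. Expanding the quadratic form about $\bar y$ gives
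$$E[X\psi(q')]-\psi(\bar y)=E\frac{\psi(Z)}X=E\psi(Z)+E[\psi(Z)(1-X)]+E\frac{\psi(Z)(1-X)^2}X .$$
The first term is $O(bv)$ by (17). The second is $O(b\varepsilon\sigma)$ by (18). The third has absolute value at most $4bE[X(1-X)^2]$, which is $O(b\sigma^2)$ by (F1) and $\sigma^2\lesssim1$. Since $\varepsilon^2+\sigma^2\lesssim v$, the claim follows. $\square$

## Appendix B

This appendix proves Theorem 3. Constants may depend on $\eta$ and $h$. Put
$$\theta=1-\frac\eta2,\qquad a=\frac\eta M,\qquad \omega=\theta\eta^2M^{-3/2},\qquad b=a\lambda=\theta a+h\omega .$$
Thus $a_1=b$, and all the other $a_i$ equal $a$.

*Mean-Square Rate:* Fix $t>-2h$ and substitute $1-2\theta a+t\omega$ for $\rho$ in (1). The two denominators become
$$(2h+t)\omega+O(M^{-2})\qquad\text{and}\qquad\frac{\eta^2}M\Big(1+\frac{t\theta}{\sqrt M}+O(M^{-1})\Big).$$
Both are positive for large $M$. The sum in (1) equals
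$$1+\frac\theta{\sqrt M}\Big(\frac1{2h+t}-t\Big)+O(M^{-1}).$$
The expression in parentheses changes sign at $t=\sqrt{1+h^2}-h$. Since the sum in (1) decreases in $\rho$ for $\rho>\max_id_i$, we conclude that
$$\alpha_{\rm ms}=2\theta a-\omega\big(\sqrt{1+h^2}-h\big)+o(\omega). \tag{19}$$

*Almost-Sure Rate:* Let $\|w\|=1$, and define $y$, $y'$ and $J$ as in Section IV-B. All estimates below are uniform in $w$. Both $J$ and $x_1\xi$ are $O(M^{-1})$ in every fixed $L^j$. Also
$$EJ=\Big(2-\sum_ia_i\Big)E\xi^2-2\sum_ia_i^2w_i^2=2\theta\big(a-(a-b)y^2\big)+O(M^{-2}).$$
On $\{J\le1/2\}$ we have $|\ln(1-J)+J|\le2J^2$. The complement has probability $O(M^{-4})$. By (F2), applied to the polynomial $1-J$, and Cauchy–Schwarz, it contributes $O(M^{-2})$. Hence
$$-E\ln\|w'\|^2=2\theta a-2\theta(a-b)y^2+O(M^{-2}). \tag{20}$$

Next, $y'=(y-x_1\xi)(1-J)^{-1/2}$, and therefore
$$y'-y=-x_1\xi+\tfrac12yJ+O(J^2+|x_1\xi J|).$$
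For $|J|\le1/2$ this is Taylor's formula. For $|J|>1/2$ it follows from $|y|,|y'|\le1$. We have $E[x_1\xi]=by$ and $E[x_1^2\xi^2]=ab+O(M^{-2}y^2)$. Thus
$$E(y'-y)=(\theta a-b)y-\theta(a-b)y^3+O(M^{-2}),$$
$$E(y'-y)^2=ab+O(M^{-2}|y|+M^{-3}),\qquad E|y'-y|^3=O(M^{-3}).$$
In the variable $z=M^{1/4}y$, these relations read
$$\begin{aligned}E(z'-z)&=\omega\big[-hz-(\tfrac12+o(1))z^3+o(1)\big],\\ E(z'-z)^2&=\omega\big[1+O(|y|)+o(1)\big],\\ E|z'-z|^3&=o(\omega).\end{aligned} \tag{21}$$

For fixed $M$, let $\nu_M$ be a weak limit point of the time-averaged laws of $z$. Since $|z|\le M^{1/4}$, the time-averaged expected increment of any continuous function of $z$ tends to zero. Applying this to $z^2$ and using (21) gives
$$\int z^4\,d\nu_M\le C\Big(1+\int z^2\,d\nu_M\Big).$$
The fourth moments are therefore bounded. Hence the measures $\nu_M$ are tight, and $z^2$ is uniformly integrable with respect to them.

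Now apply the same argument to a smooth compactly supported function $f$. By Taylor's formula and (21), every limit point $\nu_\infty$ of the $\nu_M$ satisfies
$$\int\Big[\tfrac12f''(z)-\big(hz+\tfrac12z^3\big)f'(z)\Big]d\nu_\infty=0 .$$
In the sense of distributions, $\nu_\infty'+(2hz+z^3)\nu_\infty$ is thus a constant $K_1$. So $\nu_\infty$ has density
$$e^{-hz^2-z^4/4}\Big(K_0+K_1\int_0^ze^{ht^2+t^4/4}\,dt\Big).$$
Nonnegativity forces $K_1=0$. The limit is therefore unique, with density proportional to $e^{-hz^2-z^4/4}$. Quartic laws of this type are familiar from the critical Curie–Weiss model [14].

Finally, average (20) over time. Since $2\theta(a-b)M^{-1/2}=\omega(1+o(1))$, we obtain
$$\alpha_{\rm as}=2\theta a-\omega\int z^2\,d\nu_\infty+o(\omega).$$
Subtracting (19) gives $\alpha_{\rm as}-\alpha_{\rm ms}=\omega F(h)+o(\omega)$. The theorem follows from $\omega/(2\theta a)=\eta/(2\sqrt M)$. The value of $F(0)$ comes from the substitution $t=z^4/4$. $\square$
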